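# A short proof and a correction of the normal limit for bias-corrected empirical likelihood with diverging number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin and Zhu (2012) state that the bias-corrected empirical log-likelihood ratio in a varying coefficient partially linear model is asymptotically $N(p,2p)$ when $p\to\infty$ and $p^{3+2/(k-2)}/n\to0$, where $k\ge4$ moments are assumed. We give a short, self-contained proof of a corrected statement. It uses their growth rate and their smoothness, bandwidth and moment conditions, with the index variable supported on an interval. Their sixth-order condition, and their requirement of a vanishing third moment or $k\ge8$, are not needed. The centring is $p+\Delta_n$ for an explicit bias term $\Delta_n$, and the published conclusion holds exactly when $\Delta_n=o_P(\sqrt p)$. This is the case for every admissible bandwidth $h=O(n^{-7/36})$, including $h\asymp n^{-1/5}$. It is the case for all admissible bandwidths if the projection coefficients have uniformly Lipschitz derivatives. A counterexample shows that the published hypotheses alone do not suffice.

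*AMS subject classifications:* primary 62G08; secondary 62G15, 62G20.

*Keywords:* Varying coefficient partially linear model; Empirical likelihood; Bias correction; Asymptotic normality; Diverging dimension.

## 1. Introduction

Semiparametric regressions are often fitted with a number of linear covariates that is not small relative to the sample size. A standard example is the varying coefficient partially linear model

$$Y=X^T\alpha(U)+Z^T\beta+\varepsilon,\qquad E(\varepsilon\mid U,X,Z)=0. \tag{1.1}$$

Here $U$ is scalar, $\alpha$ is an unknown function with values in $\mathbb R^q$, $q$ is fixed, and $\beta$ has dimension $p=p_n\to\infty$. Fan and Huang [3] studied profile least squares for fixed $p$, and Lam and Fan [6] let $p$ diverge. You and Zhou [16] applied Owen's empirical likelihood (EL) [8] for fixed $p$. Using the orthogonalization of Zhu and Xue [17], Li, Lin and Zhu [7] formed a bias-corrected EL (BCEL) ratio $\hat{\mathcal R}(\beta)$. Their main result, Theorem 2 of [7], asserts that at the true parameter

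$$\frac{\hat{\mathcal R}(\beta)-p}{\sqrt{2p}}\xrightarrow{d}N(0,1)\qquad\text{when } p^{3+2/(k-2)}/n\to0. \tag{1.2}$$

The proof in [7], the only one we know for this model, bounds the Lagrange multiplier and expands its equation into six third-order sums. It also expands the local linear estimator coordinate by coordinate and ends with a martingale central limit theorem.

Without nuisance functions, limits like (1.2) are due to Hjort, McKeague and Van Keilegom [4] and Chen, Peng and Qin [1]. Shen and Xu [14] recently allowed much larger $p$ for sub-Gaussian scores. The closest general theory is that of Peng and Schick [11,12], which permits estimated scores. Its deterministic core [11, Lemma 5.2] establishes a convex hull property, bounds the multiplier and then approximates it. The required properties of the estimated scores must still be checked in each model.

This paper makes two contributions.

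1. *A shorter proof.* Three devices replace the calculations above.
   - The EL ratio is trapped between two explicit expressions, so neither the exact multiplier nor a convex hull argument is needed.
   - We condition on the covariates and keep the estimated projection inside the leading term. That term is then a sum of independent centred vectors, and a Lindeberg replacement gives its limit.
   - One inequality for local averages controls the stochastic errors of all the smoothers.

   The only outside result used, beyond textbook facts, is Hoeffding's inequality.

2. *The exact range of validity.* Theorem 2 of [7] is false as printed, so it cannot be proved verbatim. Under the conditions of [7], with $U$ supported on an interval, we prove a limit theorem with centring $p+\Delta_n$. It yields (1.2) in every case in which (1.2) is true. In particular, it yields (1.2) whenever the estimated projection converges at the rate that the proof in [7] takes for granted.

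The ingredients have precedents. The weights in our upper bound are those of Euclidean likelihood [9], and the lower bound is weak duality (compare [4, Remark 2.7]). Two-sided comparisons with a quadratic divergence also occur in [2]. The symmetrization in Lemma B.1 follows Panchenko [10], and Lindeberg's method is applied to quadratic forms in [13,15]. The Hölder interpolation in Step 3 of the main proof is taken from [7, (A.12)].

Section 2 introduces the EL ratio and the smoother. Section 3 states the results. Appendix A lists the conditions and proves the theorems, and Appendix B proves the lemmas.

## 2. Empirical likelihood

For $x_1,\dots,x_n\in\mathbb R^p$ define

$$\ell(x)=-2\sup\Big\{\sum_i\log(n\omega_i):\ \omega_i>0,\ \sum_i\omega_i=1,\ \sum_i\omega_ix_i=0\Big\},$$

with $\ell(x)=\infty$ if no weights are feasible. Write $\bar x=n^{-1}\sum_ix_i$ and $M(x)=n^{-1}\sum_ix_ix_i^T$.

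Let $(Y_i,U_i,X_i,Z_i)$, $1\le i\le n$, be i.i.d. observations from (1.1), and let $\beta$ be the true parameter. For a kernel $K$ and a bandwidth $h$, put

$$u_{ij}=\frac{U_j-U_i}{h},\qquad K_{ij}=\frac{K(u_{ij})}{nh},\qquad T_{ij}=(I_q,\ u_{ij}I_q)^T,$$

$$G_i=\sum_jK_{ij}T_{ij}X_jX_j^TT_{ij}^T,\qquad W_{ij}=K_{ij}(I_q,0)G_i^{-1}T_{ij}. \tag{2.1}$$

The local linear estimator of $\alpha$ is

$$\hat\alpha(U_i)=\sum_jW_{ij}X_j(Y_j-Z_j^T\beta),$$

and the smoothing matrix of [7] has entries $S_{ij}=X_i^TW_{ij}X_j$. The identity $(I_q,0)G_i^{-1}G_i=(I_q,0)$ says that the smoother reproduces linear functions:

$$\sum_jW_{ij}X_jX_j^T=I_q,\qquad \sum_jW_{ij}X_jX_j^Tu_{ij}=0. \tag{2.2}$$

## 3. Bias-correction empirical likelihood

### 3.1. BCEL

Define

$$\Gamma(u)=E(XX^T\mid U=u),\qquad \Phi(u)=E(XZ^T\mid U=u),\qquad \mu=\Gamma^{-1}\Phi,$$

and $V=Z-\mu(U)^TX$. Then $E(VX^T\mid U)=0$. The statistic in (3.3)–(3.6) of [7] is $\hat{\mathcal R}(\beta)=\ell(\hat\eta)$, where

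$$\hat\mu(U_i)=\sum_jW_{ij}X_jZ_j^T,\qquad \hat Z_i=Z_i-\hat\mu(U_i)^TX_i,\qquad \hat\eta_i=\hat Z_i\{Y_i-X_i^T\hat\alpha(U_i)-Z_i^T\beta\}.$$

Let $m_i=X_i^T\alpha(U_i)$ and $\sigma_i^2=E(\varepsilon_i^2\mid U_i,X_i,Z_i)$. The following quantities depend on the sample only through the covariates:

$$\delta=\frac1{\sqrt n}\sum_i\hat Z_i\Big(m_i-\sum_jS_{ij}m_j\Big),\qquad \Sigma_n=\frac1n\sum_i\sigma_i^2\hat Z_i\hat Z_i^T,\qquad \Delta_n=\delta^T\Sigma_n^{-1}\delta.$$

The vector $\delta$ is the smoothing bias that survives the correction. The inverses in (2.1) and in $\Delta_n$ exist with probability tending to one. On the exceptional event, set $\hat{\mathcal R}(\beta)$, $\delta$ and $\Delta_n$ to zero.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $e_n=\max_i\|\hat\mu(U_i)-\mu(U_i)\|$, and let $L_n$ be the Lipschitz constant of $\mu$ in this norm. Condition (C2) in Appendix A gives $L_n=O(\sqrt p)$.

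### 3.2. Asymptotic properties of the BCEL ratio

We begin with a deterministic inequality, which replaces the analysis of the multiplier.

**Theorem 1.** *Suppose that $M(x)$ is invertible. Put $\lambda=M(x)^{-1}\bar x$, $t_i=\lambda^Tx_i$ and $Q=n\bar x^TM(x)^{-1}\bar x$. If $\max_i|t_i|\le1/2$, then*

$$|\ell(x)-Q|\le2\sum_i|t_i|^3.$$

The main result is the following.

**Theorem 2.** *Assume (C1)–(C8) of Appendix A, $p\to\infty$ and $p^{3+2/(k-2)}/n\to0$. At the true $\beta$ the following hold.*

**(a)** *We have $\Delta_n=o_P(p)$ and*

$$\frac{\hat{\mathcal R}(\beta)-p-\Delta_n}{\sqrt{2p}}\xrightarrow{d}N(0,1).$$

**(b)** *The limit (1.2) holds if and only if $\|\delta\|^2=o_P(\sqrt p)$, or equivalently $\Delta_n=o_P(\sqrt p)$.*

**(c)** *Each of the following is sufficient for (1.2):*

- *(i) $nh^6L_n^2=o(\sqrt p)$, which is automatic if $h=O(n^{-7/36})$;*
- *(ii) the entries of $\mu$ have Lipschitz derivatives, with a constant free of $n$;*
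- *(iii) $e_n=O_P(\sqrt p\,n^{-1/4})$.*

**Remark 1.** Case (i) contains the usual bandwidth $h\asymp n^{-1/5}$, with no smoothness beyond that assumed in [7]. Theorem 2 does not use condition (C9) of [7], or the assumption that $E(\varepsilon^3\mid U,X,Z)=0$ or $k\ge8$. The error need not be independent of the covariates.

**Remark 2.** In (A.7), (A.11) and Lemma B.3 of [7], the entries of $\hat\mu-\mu$ are taken to be $O_P(c_n)$, where $c_n=h^2+\{\log n/(nh)\}^{1/2}=o(n^{-1/3})$. That rate is stronger than (iii). It does not follow from (C2), because a Lipschitz function can have smoothing bias of order $h$.

The next theorem shows that this gap affects the statement of [7] and not only its proof.

**Theorem 3.** *There is a model (1.1) with $q=1$, together with sequences $p\to\infty$ and $h$, that satisfies every hypothesis of Theorem 2 of [7] but violates (1.2). In this model $p^4/n\to0$, all coordinates of the covariates are uniformly bounded, and $\varepsilon$ is bounded, symmetric and independent of the covariates.*

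### 3.3. Partially linear model

For $q=1$ and $X\equiv1$ we have $\mu(u)^T=E(Z\mid U=u)$. Theorem 2 then gives the conclusion of Theorem 4 of [7] under any of (i)–(iii). If this conditional mean is Lipschitz in Euclidean norm, uniformly in $n$, then (i) follows from (C5).

## Appendix A. Proof of the theorems

The conditions are those of [7]. All bounds are uniform in $n$, and $c,C$ denote positive constants free of $n$.

- **(C1)** The support $\Omega$ of $U$ is a compact interval. On $\Omega$, the density $f$ of $U$ is twice continuously differentiable and bounded away from zero.
- **(C2)** $\Gamma(u)$ is nonsingular, and the entries of $\Gamma$, $\Gamma^{-1}$ and $\Phi$ are bounded and Lipschitz on $\Omega$.
- **(C3)** $\alpha$ is twice continuously differentiable on $\Omega$.
- **(C4)** $K$ is a bounded symmetric density with bounded support.
- **(C5)** $nh^6\to0$ and $nh^3/(\log n)^3\to\infty$.
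- **(C6)** The eigenvalues of $\Sigma=E(\varepsilon^2VV^T)$ lie in $[c,C]$.
- **(C7)** $E(\varepsilon\mid U,X,Z)=0$, and $E\|X\varepsilon\|^k+E\|X\|^k+E|\varepsilon|^k\le C$ for some integer $k\ge4$.
- **(C8)** $E\|V\varepsilon\|^k+E\|ZX^T\|^k+E\|\mu(U)^TXX^T\|^k\le Cp^{k/2}$.

In (C1), [7] says "compact support", which we read as an interval, as is usual for local linear fitting. Condition (C8) of [7] contains one more mixed-moment bound, and its (C9) bounds sixth-order moments of the coordinates of $V\varepsilon$. We use neither. Both hold when all coordinates of the variables are uniformly bounded.

After rescaling $h$, we may assume that $K$ vanishes outside $[-1,1]$. The growth condition and (C5) give

$$p=o(n^{1/3}),\qquad h=o(n^{-1/6}),\qquad h^{-1}=o(n^{1/3}),\qquad \frac{\log n}{nh}=o(n^{-2/3}). \tag{A.1}$$

For a list $v=(v_1,\dots,v_n)$ of vectors or matrices, write

$$|v|_r=\Big(n^{-1}\sum_i\|v_i\|^r\Big)^{1/r},\qquad |v|_\infty=\max_i\|v_i\|.$$

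Let $\mathcal U$ be the $\sigma$-field generated by the $U_i$, and $\mathcal G$ the one generated by all the covariates. By Markov's inequality, a nonnegative variable is $O_P(b_n)$ or $o_P(b_n)$ whenever its conditional expectation is. We use this without comment.

With $a_i=\hat\alpha(U_i)-\alpha(U_i)$, decompose

$$\hat\eta_i=y_i+R_i,\qquad y_i=\hat Z_i\varepsilon_i,\qquad R_i=-\hat Z_iX_i^Ta_i. \tag{A.2}$$

Given $\mathcal G$, the $y_i$ are independent and centred, and $E\{M(y)\mid\mathcal G\}=\Sigma_n$.

**Proof of Theorem 1.** The definition of $\lambda$ gives

$$\sum_i(1-t_i)x_i=0,\qquad \sum_it_i=\sum_it_i^2=Q.$$

Hence the weights $(1-t_i)/(n-Q)$ are feasible, and

$$\ell(x)\le-2\sum_i\log(1-t_i)+2n\log(1-Q/n)\le-2\sum_i\log(1-t_i)-2Q.$$

Any feasible weights satisfy $\sum_i\omega_i(1+t_i)=1$. By the arithmetic–geometric mean inequality, $\sum_i\log\{n\omega_i(1+t_i)\}\le0$. Therefore

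$$\ell(x)\ge2\sum_i\log(1+t_i).$$

Since $|\log(1+t)-t+t^2/2|\le|t|^3$ for $|t|\le1/2$, both bounds lie within $2\sum_i|t_i|^3$ of $Q$. □

**Proof of Theorem 2.** Lemmas B.2 and B.3 give

$$e_n=o_P(1),\qquad |R|_2=o_P(p^{-1/2}),\qquad \sqrt n\,\bar R=\delta+o_P(1),\qquad \|\delta\|^2=o_P(p). \tag{A.3}$$

*Step 1: second moments.* Put $\eta_i=V_i\varepsilon_i$. Then $\|y_i-\eta_i\|\le e_n\|X_i\varepsilon_i\|$, and $e_n$ is $\mathcal G$-measurable. By (C7) and (C8),

$$|y-\eta|_2=o_P(1),\qquad \frac1n\sum_iE(\|y_i\|^r\mid\mathcal G)=O_P(p^{r/2})\quad(1\le r\le k). \tag{A.4}$$

Summing the variances of the entries, conditionally on $\mathcal G$ for the second matrix, gives

$$\|M(\eta)-\Sigma\|+\|M(y)-\Sigma_n\|=O_P(p/\sqrt n)=o_P(p^{-1/2}).$$

The Cauchy–Schwarz inequality gives, as in [11, (4.3)],

$$\|M(v+w)-M(v)\|_{\rm op}\le2\|M(v)\|_{\rm op}^{1/2}|w|_2+|w|_2^2.$$

Applying this to $(v,w)=(\eta,y-\eta)$ shows that $\|M(y)-\Sigma\|_{\rm op}=o_P(1)$. Applying it next to $(y,R)$ shows that

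$$\|M(\hat\eta)-\Sigma_n\|_{\rm op}=o_P(p^{-1/2}). \tag{A.5}$$

So, with probability tending to one, the eigenvalues of $M(y)$, $M(\hat\eta)$ and $\Sigma_n$ lie in a fixed interval $[c,C]$. In particular, $c\|\delta\|^2\le\Delta_n\le C\|\delta\|^2$, and $\Delta_n=o_P(p)$.

*Step 2: the quadratic form.* Let $\lambda,t_i,Q$ be the quantities of Theorem 1 for $x=\hat\eta$. Put $\tau=(n\Sigma_n)^{-1/2}\sum_iy_i$, so that $E(\tau\tau^T\mid\mathcal G)=I_p$. By (A.3),

$$n^{-1/2}\sum_i\hat\eta_i=\Sigma_n^{1/2}\tau+\delta+o_P(1),$$

and this vector has norm $O_P(\sqrt p)$. Hence $\|\lambda\|=O_P(\sqrt{p/n})$. By (A.5),

$$Q=\|\tau+\Sigma_n^{-1/2}\delta\|^2+o_P(\sqrt p)=\|\tau\|^2+\Delta_n+o_P(\sqrt p).$$

The last equality holds because $\tau^T\Sigma_n^{-1/2}\delta$ has conditional second moment $\Delta_n=o_P(p)$.

Apply Lemma B.4, conditionally on $\mathcal G$, to the summands of $\tau$. By (A.4), their conditional third absolute moments sum to $O_P(p^{3/2}/\sqrt n)=o_P(1)$. Bounded convergence and the central limit theorem for $\chi^2_p$ now give $(\|\tau\|^2-p)/\sqrt{2p}\xrightarrow{d}N(0,1)$.

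*Step 3: the cubic remainder.* Write $t_i=s_i+\lambda^TR_i$ with $s_i=\lambda^Ty_i$. Then

$$\sum_i(\lambda^TR_i)^2\le n\|\lambda\|^2|R|_2^2=o_P(1),\qquad \sum_is_i^2=n\lambda^TM(y)\lambda=O_P(p).$$

By (A.4) and the growth condition,

$$\sum_i|s_i|^k\le n\|\lambda\|^k|y|_k^k=O_P(p^kn^{1-k/2})=o_P(p^{2-k/2}).$$

Since $k\ge4$, it follows that $\max_i|t_i|=o_P(1)$. Hölder's inequality gives

$$\sum_i|s_i|^3\le\Big(\sum_is_i^2\Big)^{\frac{k-3}{k-2}}\Big(\sum_i|s_i|^k\Big)^{\frac1{k-2}}=o_P(\sqrt p).$$

Thus $\sum_i|t_i|^3=o_P(\sqrt p)$, and Theorem 1 yields $\hat{\mathcal R}(\beta)=Q+o_P(\sqrt p)$. This proves (a).

*Step 4: the centring.* Sufficiency in (b) follows from (a). For necessity, let $\Xi_n$ be the statistic in (a) and put $d_n=\Delta_n/\sqrt{2p}\ge0$. If (1.2) holds, then

$$E\{\arctan(\Xi_n+d_n)-\arctan\Xi_n\}\to0.$$

The integrand is nonnegative and $\Xi_n$ is tight, so $d_n=o_P(1)$.

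For (c), Lemma B.3 gives $\|\delta\|^2=O_P(nh^4e_n^2)+o_P(\sqrt p)$. By (A.1),

$$nh^4(\sqrt p\,n^{-1/4})^2=o(pn^{-1/6})=o(\sqrt p).$$

This settles (iii). The bounds on $e_n$ in Lemma B.2 then settle (i) and (ii). Finally, if $h=O(n^{-7/36})$, then $nh^6L_n^2=O(pn^{-1/6})=o(\sqrt p)$. □

**Proof of Theorem 3.** We make $\alpha$ and $\mu$ oscillate together at the scale of the bandwidth.

*The model.* Let $U$ be uniform on $[0,1]$ and $K=\frac12\mathbf 1_{[-1,1]}$. Put $\psi(t)=\sin^3(2\pi t)$, $N_l=2^{2^l}$ and $I_l=[2^{-l},2^{1-l})$ for $l\ge1$. Define

$$\alpha(u)=2^{-l}N_l^{-2}\psi(N_lu),\qquad \nu(u)=2+N_l^{-1}\psi(N_lu)\qquad(u\in I_l),$$

with $\alpha=0$ and $\nu=2$ at $u=0$ and $u=1$. The functions $\psi,\psi',\psi''$ vanish at the integers. Hence $\alpha\in C^2[0,1]$, and $\nu$ is Lipschitz with $1\le\nu\le3$.

Let $\varepsilon$ and the coordinates of $V$ be independent random signs, independent of $U$. Set

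$$X=\nu(U)^{-1/2},\qquad Z=V+\nu(U)X\mathbf 1_p.$$

Then $\Gamma=1/\nu$, $\Phi=\mathbf 1_p^T$, $\mu=\nu\mathbf 1_p^T$ and $\Sigma=I_p$. Since $\Phi$ is constant, (C2) holds whether the Lipschitz property is read entrywise or in norm.

For $n=2^{-l}N_l^6$ take $h=1/N_l$ and $p=N_l$. For other $n$ take $h=n^{-1/5}$ and $p=\lfloor n^{1/6}\rfloor$. Then (C5) holds and $p^4/n\to0$, so all hypotheses of [7, Theorem 2] are met. We work along $n=2^{-l}N_l^6$.

*Reduction to a scalar.* For a function $\phi$, write $\tilde\phi_i=\phi(U_i)-\sum_jW_{ij}X_j^2\phi(U_j)$. Then

$$p^{-1/2}\mathbf 1_p^T\delta=\sqrt{np}\,\Theta+\text{(a term linear in the }V_i),\qquad \Theta=\frac1n\sum_iX_i^2\tilde\nu_i\tilde\alpha_i.$$

The linear term is symmetric given $\mathcal U$. So $\|\delta\|^2\ge np\Theta^2$ with probability at least $1/2-o(1)$.

*Windows not contained in $I_l$.* By (2.2) and Lemma B.2, $|\tilde\phi_i|$ is at most $C$ times the uniform distance from $\phi$ to the linear functions on the window $[U_i-h,U_i+h]\cap[0,1]$. Thus $\tilde\alpha_i=O(h^2)$ for all $i$. There are three kinds of window to consider.

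- To the right of $I_l$ we have $|\nu''|\le CN_{l-1}=Ch^{-1/2}$, so $\tilde\nu_i=O(h^{3/2})$.
- To the left of $I_l$ we have $|\nu-2|\le N_{l+1}^{-1}=h^2$, so $\tilde\nu_i=O(h^2)$.
- There are $O_P(nh)$ windows containing an endpoint of $I_l$, and on these $\tilde\nu_i=O(h)$.

Together these windows contribute $O_P(h^{7/2})$ to $\Theta$.

*Windows contained in $I_l$.* Here $X_j^2=1/2+O(h)$. By (B.1), uniformly over these windows,

$$G_i=\tfrac12\operatorname{diag}(1,1/3)+o_P(1),\qquad \sum_jK_{ij}X_j^2\psi(U_j/h)=\tfrac14\int_{-1}^1\psi(U_i/h+t)\,dt+o_P(1).$$

The integral is zero, and $\sum_jK_{ij}u_{ij}X_j^2\psi(U_j/h)$ is bounded. So the local fit of $\psi(\cdot/h)$ is uniformly $o_P(1)$, and

$$\tilde\nu_i\tilde\alpha_i=2^{-l}h^3\{\psi(U_i/h)+o_P(1)\}^2.$$

The centres of these windows range over whole periods of $\psi(\cdot/h)$, of total length $2^{-l}-2h$. By Chebyshev's inequality and $h^{1/2}=o(4^{-l})$,

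$$\Theta=4^{-l}h^3\Big\{\tfrac12\int_0^1\psi^2+o_P(1)\Big\}.$$

Since $nh^6=2^{-l}$ and $2^l=\log_2p$, we obtain $np\Theta^2=\{c+o_P(1)\}\,p/(\log_2p)^5$ with $c>0$. Thus $\|\delta\|^2$ is not $o_P(\sqrt p)$, and (1.2) fails by Theorem 2(b). □

## Appendix B. Some lemmas

Lemmas B.1–B.3 assume the hypotheses of Theorem 2. We use Hoeffding's inequality [5]: if $x_j$ are independent and centred with $|x_j|\le b_j$, then

$$P\Big(\Big|\sum_jx_j\Big|>t\Big)\le2\exp\Big\{-t^2\Big/\Big(2\sum_jb_j^2\Big)\Big\}.$$

Let $\phi$ be a uniformly bounded function that vanishes outside $[-1,1]$ and may depend on $n$ and $U_i$. Condition on $U_i$, apply the inequality, and take a union bound over $i$. Since $nh^2/\log n\to\infty$,

$$\max_i\Big|\frac1{nh}\sum_j\phi(u_{ij})-\int\phi(t)f(U_i+ht)\,dt\Big|=o_P(1). \tag{B.1}$$

Let $A$ be the symmetric matrix with entries $A_{ij}=(nh)^{-1}\mathbf 1\{|u_{ij}|\le1\}$. For small $h$, we have $f(U_i+ht)\ge c$ either for all $t\in[0,1]$ or for all $t\in[-1,0]$. The density $K$ has mass $1/2$ on each of these intervals. So (B.1) gives a $\mathcal U$-measurable event, of probability tending to one, on which for all $i$

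$$\sum_jA_{ij}\le C,\qquad \sum_jK_{ij}(1,u_{ij})^T(1,u_{ij})\succeq cI_2. \tag{B.2}$$

We work on this event. There Hölder's inequality gives, for $v\in\mathbb R^n$ and $r\ge1$,

$$|Av|_r\le C|v|_r,\qquad |Av|_\infty\le Ch^{-1/r}|v|_r. \tag{B.3}$$

**Lemma B.1.** *Let $\zeta_{ij}$ be random matrices of a common size, with at most $n$ entries. Suppose that, for each $i$, the matrices $\zeta_{i1},\dots,\zeta_{in}$ are independent and centred given $\mathcal U$. Suppose also that $\|\zeta_{ij}\|\le A_{ij}z_j$, where $Ez_j^r\le b_n^r$. Then the sums $\zeta_i=\sum_j\zeta_{ij}$ satisfy*

$$|\zeta|_4=o_P(b_nn^{-1/4}),\quad |\zeta|_\infty=o_P(b_nn^{-1/6})\qquad\text{if } r=2,$$

$$|\zeta|_4=o_P(b_nn^{-1/3}),\quad |\zeta|_\infty=o_P(b_nn^{-1/4})\qquad\text{if } r=4.$$

**Proof.** First let $x_j$ be independent centred real variables with finite variances, and let $x_j'$ be independent copies. Write $E'$ for expectation over the copies, and put

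$$H=\frac{\{\sum_j(x_j-x_j')\}^2}{\sum_j(x_j-x_j')^2},\qquad 0/0=0.$$

Given the values $|x_j-x_j'|$, the signs of the differences are independent and symmetric. Hoeffding's inequality gives $P(H>t)\le2e^{-t/2}$, and hence $Ee^{H/4}\le3$. By Cauchy–Schwarz,

$$\Big(\sum_jx_j\Big)^2=\Big\{E'\sum_j(x_j-x_j')\Big\}^2\le(E'H)\sum_j(x_j^2+Ex_j^2).$$

Jensen's and Markov's inequalities give $P(E'H>12\log n)\le3n^{-3}$.

Apply this, given $\mathcal U$, to every entry of every $\zeta_i$, and sum over the entries. With probability at least $1-3/n$, for all $i$,

$$\|\zeta_i\|^2\le\frac{12\log n}{nh}(Av)_i,\qquad v_j=z_j^2+E(z_j^2\mid\mathcal U).$$

Since $|v|_{r/2}=O_P(b_n^2)$, (A.1) and (B.3) give

$$|\zeta|_r=o_P(b_nn^{-1/3}),\qquad |\zeta|_\infty=o_P(b_nn^{-1/3}h^{-1/r}).$$

Now use $h^{-1}=o(n^{1/3})$ and, for $r=2$, the inequality $|\zeta|_4^2\le|\zeta|_2|\zeta|_\infty$. □

Let $\bar G_i=E(G_i\mid\mathcal U)$ and $g_i=\|G_i-\bar G_i\|$. Define $\bar W_{ij}$ by (2.1) with $\bar G_i$ in place of $G_i$. Put

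$$D_i=\hat\mu(U_i)-\mu(U_i),\qquad \xi_i=V_iX_i^T.$$

Then $E(\xi_i\mid\mathcal U)=0$, and $E\|\xi_i\|^4\le Cp^2$ by (C8).

**Lemma B.2.** *With probability tending to one, all $G_i$ are invertible and, for all $i,j$,*

$$\|W_{ij}\|+\|\bar W_{ij}\|\le CA_{ij},\qquad \|W_{ij}-\bar W_{ij}\|\le CA_{ij}g_i,\qquad \sum_jA_{ij}\|X_j\|^2\le C. \tag{B.4}$$

*Moreover,*

$$|g|_4=o_P(n^{-1/4}),\quad |g|_\infty=o_P(n^{-1/6}),\quad |a|_4=o_P(n^{-1/3}),\quad |a|_\infty=o_P(n^{-1/4}),$$

$$e_n=O_P(L_nh)+o_P(\sqrt p\,n^{-1/4})=o_P(1).$$

*Under (ii) of Theorem 2(c), $e_n=o_P(\sqrt p\,n^{-1/4})$.*

**Proof.** Apply Lemma B.1 with $r=2$ and $z_j=C(1+\|X_j\|^2)$. It gives the bounds on $g$, and it shows that $\sum_jA_{ij}\{\|X_j\|^2-\operatorname{tr}\Gamma(U_j)\}=o_P(1)$ uniformly in $i$. By (C2), $\Gamma\succeq cI_q$, so (B.2) gives $\bar G_i\succeq cI_{2q}$. Now (B.4) follows from

$$G_i^{-1}-\bar G_i^{-1}=G_i^{-1}(\bar G_i-G_i)\bar G_i^{-1}.$$

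Let $\rho_{ij}=\alpha(U_j)-\alpha(U_i)-\alpha'(U_i)(U_j-U_i)$. Then $\|\rho_{ij}\|\le Ch^2$ whenever $A_{ij}>0$. By (2.2),

$$a_i=\sum_jW_{ij}X_j\varepsilon_j+\sum_jW_{ij}X_jX_j^T\rho_{ij}, \tag{B.5}$$

$$D_i=\sum_jW_{ij}\xi_j^T+\sum_jW_{ij}X_jX_j^T\{\mu(U_j)-\mu(U_i)\}.$$

The first sums are $(I_q,0)G_i^{-1}$ times $\sum_jK_{ij}T_{ij}X_j\varepsilon_j$ and $\sum_jK_{ij}T_{ij}\xi_j^T$, respectively. Lemma B.1 bounds these with $r=4$, taking $b_n=C$ and $b_n=C\sqrt p$.

By (B.4), the second sums are uniformly $O(h^2)$ and $O(L_nh)$. Under (ii), (2.2) lets us also subtract $\mu'(U_i)(U_j-U_i)$, which replaces $L_nh$ by $\sqrt p\,h^2$. The stated rates now follow from (A.1). □

**Lemma B.3.** *We have $|R|_2=o_P(p^{-1/2})$, $\sqrt n\,\bar R=\delta+o_P(1)$, and*

$$\|\delta\|^2=O_P(nh^4e_n^2)+o_P(\sqrt p)=o_P(p).$$

**Proof.** Since $\hat Z_iX_i^T=\xi_i-D_i^TX_iX_i^T$, Lemma B.2 and (A.1) give

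$$|R|_2\le|\xi|_4|a|_4+e_n|a|_\infty|X|_4^2=o_P(\sqrt p\,n^{-1/3})+o_P(n^{-1/4})=o_P(p^{-1/2}).$$

For the other claims we exchange the order of summation. For uniformly bounded $\mathcal U$-measurable scalars $w_{ij}$, define

$$B_j(w)=\sum_iw_{ij}\hat Z_iX_i^TW_{ij}.$$

Split this as

$$B_j(w)=\sum_iw_{ij}\xi_i\bar W_{ij}+\sum_iw_{ij}\xi_i(W_{ij}-\bar W_{ij})-\sum_iw_{ij}D_i^TX_iX_i^TW_{ij}.$$

We bound the three sums as lists indexed by $j$.

- The first has $|\cdot|_4$-norm $o_P(\sqrt p\,n^{-1/3})$, by Lemma B.1 with $i$ and $j$ exchanged.
- The second has norm at most $C\sum_iA_{ji}\|\xi_i\|g_i$. By (B.3), its $|\cdot|_2$-norm is at most $C|\xi|_4|g|_4$, and its $|\cdot|_4$-norm is at most $C|\xi|_4|g|_\infty$.
- The third has norm at most $Ce_n$, by (B.4).

Lemma B.2 and (A.1) therefore give

$$|B(w)|_4=o_P(1),\qquad |B(w)|_2=O_P(e_n)+o_P(\sqrt p\,n^{-1/4}). \tag{B.6}$$

By (2.2), $X_i^T\sum_jW_{ij}X_jX_j^T\rho_{ij}=\sum_jS_{ij}m_j-m_i$. Substituting (B.5) into $R_i$ thus yields

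$$\sqrt n\,\bar R=\delta-\frac1{\sqrt n}\sum_jB_j(1)X_j\varepsilon_j,\qquad \delta=-\frac{h^2}{\sqrt n}\sum_{l=1}^q\sum_jB_j(w^{(l)})X_jX_{jl}.$$

Here $w^{(l)}_{ij}$ is the $l$th coordinate of $\rho_{ij}/h^2$ when $A_{ij}>0$, and is zero otherwise.

The $B_j(1)$ are $\mathcal G$-measurable, and $E\|\sigma_jX_j\|^4\le E\|X_j\varepsilon_j\|^4\le C$. Hence

$$E\big(\|\sqrt n\,\bar R-\delta\|^2\mid\mathcal G\big)\le|B(1)|_4^2\,|\sigma X|_4^2=o_P(1).$$

Also, by (B.6) and $nh^4=o(n^{1/3})$,

$$\|\delta\|^2\le Cnh^4|X|_4^4\max_l|B(w^{(l)})|_2^2=O_P(nh^4e_n^2)+o_P(pn^{-1/6}).$$

Finally, $pn^{-1/6}=o(\sqrt p)$, and Lemma B.2 gives $nh^4e_n^2=O_P(pnh^6)+o_P(\sqrt p)=o_P(p)$. □

**Lemma B.4.** *Let $x_1,\dots,x_n$ be independent centred vectors in $\mathbb R^p$ with $\sum_iEx_ix_i^T=I_p$. For every smooth compactly supported $\phi$ there is a constant $C_\phi$, depending only on $\phi$, such that*

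$$\Big|E\phi\Big(\frac{\|\sum_ix_i\|^2-p}{\sqrt{2p}}\Big)-E\phi\Big(\frac{\chi_p^2-p}{\sqrt{2p}}\Big)\Big|\le C_\phi\sum_iE\|x_i\|^3.$$

**Proof.** Put $F(x)=\phi\{(\|x\|^2-p)/\sqrt{2p}\}$. Its third derivative at $x$ in direction $v$ is

$$\phi'''\,\frac{(2x^Tv)^3}{(2p)^{3/2}}+6\phi''\,\frac{(x^Tv)\|v\|^2}{p}.$$

On the support of $F$ we have $\|x\|\le C_\phi\sqrt p$. So this derivative is bounded by $C_\phi\|v\|^3$ everywhere.

Replace the $x_i$, one at a time, by independent centred Gaussian vectors $\gamma_i$ with the same covariances. The Taylor terms of order at most two have equal expectations. The $i$th replacement therefore changes $EF$ by at most $C_\phi(E\|x_i\|^3+E\|\gamma_i\|^3)$. Moreover,

$$E\|\gamma_i\|^3\le(E\|\gamma_i\|^4)^{3/4}\le3(E\|x_i\|^2)^{3/2}\le3E\|x_i\|^3.$$

Since $\sum_i\gamma_i\sim N(0,I_p)$, the lemma follows. □
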